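# State Estimation from Partial Samples of a Stable Gaussian System: Minimax Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stable, stationary Gaussian vector autoregressive (VAR) process of dimension $n$ has unknown parameters, and each of its sensors reports independently with probability $\rho\ge 1/n$. Identifying the transition matrix requires order $n/\rho^2$ time steps in the worst case. We show that state estimation avoids this cost. In $\tilde O(n/\epsilon^2)$ time steps, whatever the value of $\rho$, a polynomial-time filter reaches average relative excess error $\epsilon$ (truncated at one) over the Kalman filter that knows the system. Here the stability margin is fixed, the noise is nondegenerate, and conditioning enters only through logarithms. The result follows from a regret bound for every known sampling pattern that is independent of the process. We also show that the minimax error over $T$ steps is $\min\{1,\sqrt{n/T},n/(\rho T)\}$ up to logarithms. Our filter attains this rate for $T\le n/\rho^2$. For larger $T$ the rate is attained by an inefficient mixture in general, and by convex programming when the Kalman filter has short memory.**

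***Index Terms*—Kalman filtering, missing data, autoregressive processes, minimax rates, mirror descent**

## I. Introduction

A sensor network often has to track many interacting quantities while hearing from few sensors at a time. A standard model for the quantities is

$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\rm iid}{\sim}\mathcal N(0,Q_w),\qquad x_t\in\mathbf R^n. \tag{1}$$

Rao, Kipnis, Javidi, Eldar and Goldsmith [1] estimated $A$ when each coordinate is seen with probability $\rho$. Their error scales as $\rho^{-1}\sqrt{n/T}$, because a pair of readings is available with probability $\rho^2$. They then ran a Kalman filter on the fitted model and evaluated the state estimates by simulation.

This procedure suggests that halving the sampling rate quadruples the time needed to learn to track the state. We ask whether that cost belongs to the tracking problem or only to the intermediate step of identifying $A$.

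### A. Contribution

We show that the quadratic cost belongs to identification. For stable stationary Gaussian systems with nondegenerate noise, a fixed stability margin and $\rho\ge1/n$, the minimax errors are as follows, up to logarithms.

| Horizon | Excess state estimation error (3) | Squared operator norm error for $A$ |
|---|---|---|
| $T\le n$ | constant | at least a constant |
| $n\le T\le n/\rho^2$ | $\sqrt{n/T}$ | at least a constant |
| $T\ge n/\rho^2$ | $n/(\rho T)$ | at least $n/(\rho^2T)$ |

The middle row is the main finding. There the system cannot be identified, yet its Kalman filter can be learned at a rate that does not involve $\rho$. Sparser sampling supplies fewer data, but it also reduces how much of the model the Kalman filter can exploit. The two effects cancel in the worst case.

We attain this rate in polynomial time, against the Kalman filter with unlimited memory. The underlying regret bound allows arbitrary known sampling patterns that are independent of the process, including patterns under which some pairs of sensors never report together. Both noise covariances are unknown, and the dependence on conditioning is polylogarithmic.

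The method has three ingredients. A moving-average representation makes the covariance of the samples linear in one positive definite matrix. In this representation the expected likelihood gradient is positively correlated with the direction to the truth, although the likelihood is not concave. Finally, in the log-determinant geometry, the noise in that gradient is governed by the number of samples taken and not by $n$.

### B. Related Work

Identification from partial samples is studied in [1]–[6], with lower bounds in [2], [5]. These works bound the error in $A$, and their bounds grow polynomially in $1/\rho$. Inference of the hidden state is left to future work in [5].

Kalman filtering with lost observations is analyzed for known systems in [7], [8]. For unknown systems the usual method is EM [9], whose general finite-sample guarantees are local [10]. Polylogarithmic regret against the Kalman filter is known for a fixed observation matrix [11], [12], even under marginal stability, and [13] treats state estimation with extra queries. These methods rely on a time-invariant observation model. Under partial sampling the optimal gains depend on the whole sampling history. Anava, Hazan and Zeevi [14] allow missing values in a scalar series, but compete with recursive autoregressive predictors.

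The closest precedent for our rate is in online matrix prediction. Hazan, Kale and Shalev-Shwartz [15] and Christiano [16] showed that pairwise predictions about $n$ items, with bounded linear payoffs, admit regret of order $\sqrt{nT}$ up to logarithms. Christiano used a log-determinant regularizer, which also appears in metric learning [17]. Our loss is non-convex and unbounded, and our observations are dependent.

Linear covariance models go back at least to Anderson [18]. Our second algorithm borrows the combination of a logarithmic barrier with accumulated quadratic terms from portfolio selection [19]. The finite mixture bound is standard [20].

Section II defines the problem, and Section III gives the algorithms and theorems. Section IV contains the proofs and Section V two examples.

## II. Problem Description

The process (1) is stationary. For $t=1,\dots,T$ we observe

$$z_t=P_ty_t,\qquad y_t=x_t+v_t,\qquad v_t\overset{\rm iid}{\sim}\mathcal N(0,Q_v),$$

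where $v$ is independent of $w$. The matrices $A,Q_w,Q_v$ are unknown.

**Assumption 1.** For known $\kappa\ge1$ and $\sigma\in(0,1)$, we have $\|A^j\|_2\le\kappa\sigma^j$ for all $j\ge0$ and $\|Q_w\|_2,\|Q_v\|_2\le\kappa$. At least one of $Q_w,Q_v$ is $\succeq I/\kappa$.

Write

$$h=\frac1{1-\sigma},\qquad \ell=\log(4nT\kappa h).$$

The symbols $c,C$ denote positive absolute constants. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|_*$ for the nuclear norm.

The sequence $(P_t)$ is independent of the process, and $P_t$ is known at time $t$. Only its row space matters, so we take its rows to be orthonormal. We consider three models.

(i) **Arbitrary pattern:** the $P_t$ are any fixed matrices of rank at most $k$. This covers deterministic schedules, intermittent observations, compressive measurements and known fading gains.

(ii) **Independent sampling:** $y_{t,i}$ is observed when $p_{t,i}=1$, where the $p_{t,i}$ are independent Bernoulli$(\rho_i)$ variables. We put $\bar k=\sum_i\rho_i$.

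(iii) **Homogeneous sampling:** model (ii) with every $\rho_i=\rho$.

Unobserved multiplicative gains, which [1] also allows, are not covered.

A predictor issues a density $\hat f(z_t\mid z_1,\dots,z_{t-1})$ at each time. The Kalman filter for the true system computes the true conditional density $f$. The *regret* is

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\log\frac{f(z_t\mid z_1,\dots,z_{t-1})}{\hat f(z_t\mid z_1,\dots,z_{t-1})}. \tag{2}$$

In model (ii) we also measure error on all coordinates, sampled or not. Order the pairs $(t,i)$ by time and then by sensor. Let $\mu_{t,i}$ and $s_{t,i}$ be the true conditional mean and variance of $y_{t,i}$ given the samples preceding $(t,i)$. These are the outputs of the Kalman filter that processes sensors one at a time. When $Q_v$ is diagonal, $\mu_{t,i}$ is its estimate of the state $x_{t,i}$. For estimates $\hat\mu_{t,i}$ based on the same samples, define

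$$\mathcal E=\frac1{\bar kT}\sum_{t,i}\rho_i\,\mathbb E\min\Big\{1,\frac{(\hat\mu_{t,i}-\mu_{t,i})^2}{s_{t,i}}\Big\}. \tag{3}$$

The conditional mean square error of $\hat\mu_{t,i}$ for $y_{t,i}$ is $s_{t,i}+(\hat\mu_{t,i}-\mu_{t,i})^2$. Thus $\mathcal E$ averages the relative excess error, truncated at one.

## III. Algorithm and Results

### A. Estimation Algorithm

For a sufficiently large absolute constant $C_1$, set

$$\tau=\lceil C_1h\ell\rceil,\quad d=n\tau,\quad \alpha=\frac1{8\kappa^3\tau},\quad \beta=3n\kappa^3h^2,\quad \Lambda=\log\frac{enT\beta}{\alpha}.$$

Then $\Lambda\le\min\{C\ell,\tau\}$. Let $\mathcal X$ be the set of symmetric $d\times d$ matrices with $\alpha I\preceq X\preceq\beta I$. Each $X\in\mathcal X$ defines a model

$$y_t=\sum_{j=0}^{\tau-1}u_{t-j}^{(j)},\qquad u_s=(u_s^{(0)},\dots,u_s^{(\tau-1)})\overset{\rm iid}{\sim}\mathcal N(0,X). \tag{4}$$

Divide time into blocks of length $b\ge\tau$. The *window* of a block consists of that block and its predecessor, if there is one. Blocks are assigned in rotation to three copies of a learner, so the windows of any one copy are separated by at least $b$ steps.

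Consider one copy. Let $\zeta_j\in\mathbf R^{K_j}$ collect the samples in its $j$th nonempty window. Under (4), their covariance is a known linear function of $X$:

$$V_j(X)=\sum_sL_{js}XL_{js}^\intercal,\qquad V_j(I)=\tau I. \tag{5}$$

The sum has at most $3b$ terms. In model (i), $\operatorname{rank}L_{js}\le k\tau$, because $u_s$ affects only $\tau$ time steps.

The learner has parameters $K$ and $\gamma$. Put $R=4000K$ and $\nu=C_0\Lambda K$, where $C_0\ge80000$ is a sufficiently large absolute constant. Start from $X_1=\beta I$.

**Prediction.** During its block, the learner uses model (4) with its current matrix $X_j$. It conditions on the samples received so far in the window. This defines $\hat f$ and the conditional means $\hat\mu_{t,i}$.

**Update.** At the end of the block, define

$$W_j(X)=V_j(X_j)^{-1/2}V_j(X)V_j(X_j)^{-1/2},\qquad \eta_j=V_j(X_j)^{-1/2}\zeta_j,$$

$$Y_j=\min\{1,R/|\eta_j|^2\}\,\eta_j\eta_j^\intercal-I,\qquad H_j=\gamma\sum_{i\le j}W_i^*W_i,$$

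where $W_i^*$ is the adjoint of the linear map $W_i$. With

$$B(X,X')=\operatorname{tr}(X'^{-1}X)-\log\det(X'^{-1}X)-d$$

and $\|E\|_H^2=\langle E,HE\rangle$, set

$$X_{j+1}=\underset{X\in\mathcal X}{\operatorname{argmin}}\Big\{\nu B(X,X_j)+\tfrac12\|X-X_j\|_{H_j}^2-\langle Y_j,W_j(X)\rangle\Big\}. \tag{6}$$

We use two parameter choices.

1) **First-order filter:** $\gamma=0$, $b=\lceil\sqrt{T/n}\rceil$ and $K=2kb$. If $T<n\tau^2$, we instead keep $X=\beta I$ throughout.

2) **Second-order filter:** $\gamma=1/2$, any $b\ge\tau$, and $K=48bd\Lambda$.

**Remark 1.** Without clipping, $W_j^*(Y_j)/2$ is the gradient of the window's log-likelihood. For $\gamma=0$, the matrix $X_{j+1}^{-1}$ is $X_j^{-1}-W_j^*(Y_j)/\nu$ with its eigenvalues clipped to $[1/\beta,1/\alpha]$. For $\gamma=1/2$, (6) is a convex program. All dimensions are polynomial in $n,T,h,\log\kappa$. We treat these matrix computations and convex programs as exact.

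### B. Key Results

**Theorem 1.** *Under Assumption 1, for every pattern in model (i), the first-order filter satisfies*

$$\mathrm{Reg}\le Ch\ell^4\,k\sqrt{nT}.$$

The bound is linear in $k$. Dividing by the sampling budget $kT$ therefore removes the sampling rate.

**Corollary 1.** *Under Assumption 1 and model (ii) with $\bar k\ge1$, the first-order filter run with $k=\lceil C\ell\bar k\rceil$ satisfies*

$$\mathcal E\le\frac{5\,\mathrm{Reg}}{\bar kT}\le Ch\ell^5\sqrt{\frac nT}.$$

For long horizons a faster rate is possible. Let $F_b$ be the regret of the oracle that knows the system but conditions only on the last $b$ time steps.

**Theorem 2.** *Under Assumption 1, for every pattern in model (i) and every $b\ge\tau$, the second-order filter satisfies*

$$\mathrm{Reg}\le F_b+Cbh^2\ell^6n^2.$$

The next theorem determines the minimax rate. Put

$$\psi=\min\Big\{1,\sqrt{\frac nT},\frac n{\rho T}\Big\}.$$

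**Theorem 3.** *Consider model (iii) with $n,T\ge2$, $1/n\le\rho\le1$, $\sigma\ge1/2$ and $\kappa\ge2n$. With infima over all procedures and suprema over systems satisfying Assumption 1,*

$$c\psi\le\inf\sup\mathcal E\le Ch^2\ell^5\psi,\qquad c\psi\le\inf\sup\frac{\mathrm{Reg}}{\rho nT}\le Ch^2\ell^5\psi. \tag{7}$$

*Over the same class,*

$$\inf\sup\mathbb E\|\hat A-A\|_2^2\ge c\min\Big\{1,\frac n{\rho^2T}\Big\}. \tag{8}$$

Bounds of the type (8) are known [2], [5]. We include it so that both tasks are compared on one class.

For $T\le n/\rho^2$, the first-order filter attains the upper bounds in (7). For larger $T$, our general upper bound uses an exponentially large mixture. Theorem 2 attains the same rate efficiently, for fixed $h$ and up to logarithms, whenever $F_b=O(1)$ for a polylogarithmic $b$.

## IV. Proofs of Theorems 1–3

### A. One Update

In this subsection we consider one copy of the learner. We assume that its windows are independent, with $\zeta_j\sim\mathcal N(0,V_j(X^\star))$ for some $X^\star\in\mathcal X$. Section IV-B justifies this assumption. Both parameter choices give $K\ge\max\{K_j,\Lambda\}$ and $\nu\ge20R$.

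Fix $j$, condition on the earlier windows, and drop the index where possible. Define

$$M=W_j(X^\star),\quad \Delta=M-I,\quad a=\|\Delta\|_F,\quad \mathcal A(E)=W_j(X_j^{1/2}EX_j^{1/2}).$$

Then $\eta=M^{1/2}g$ for a standard Gaussian vector $g$. By (5),

$$\mathcal A(E)=\sum_sU_sEU_s^\intercal,\qquad \sum_sU_sU_s^\intercal=I,\qquad \operatorname{rank}U_s\le r:=\min\{k\tau,K\}.$$

**Lemma 1.** *For symmetric $E$ and $Y$, we have $\|\mathcal A(E)\|_F^2\le K_j\|E\|_F^2$ and $\|\mathcal A^*(Y)\|_*\le\|Y\|_*$. For any orthonormal basis $(E_i)$ of the symmetric matrices,*

$$\sum_i\mathcal A(E_i)^2\preceq rI. \tag{9}$$

*Proof.* The map $\mathcal A$ preserves the semidefinite order and fixes $I$, so $\|\mathcal A(E)\|_2\le\|E\|_2$. This gives the first claim, and the second by duality.

For (9), fix a vector $v$. The sum $\sum_i|\mathcal A(E_i)v|^2$ is the squared Hilbert–Schmidt norm of $E\mapsto\mathcal A(E)v$. It can only increase when this map is extended to all square matrices. Let $\Pi_s$ project onto the row space of $U_s$. Since $[U_1\ U_2\ \cdots]$ has norm one,

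$$|\mathcal A(e_pe_q^\intercal)v|^2=\Big|\sum_sU_s\Pi_se_p\,(U_s^\intercal v)_q\Big|^2\le\sum_s|\Pi_se_p|^2(U_s^\intercal v)_q^2.$$

Summing over $p,q$ gives at most $\sum_s\operatorname{rank}(U_s)|U_s^\intercal v|^2\le r|v|^2$. ∎

The presence of $r$ in place of $d$ in (9) is what removes the sampling rate from the final bound.

Let $\tilde H$ be the operator of the quadratic form $E\mapsto\|X_j^{1/2}EX_j^{1/2}\|_{H_j}^2$. Set

$$\mathcal P=\mathcal A\big(\tfrac\nu2I+\tilde H\big)^{-1}\mathcal A^*,\qquad \pi_j=\operatorname{tr}\mathcal P,\qquad Q=\tfrac12\langle Y,\mathcal PY\rangle.$$

Write $\langle Y,\mathcal PY\rangle=\sum_i\langle\Xi_i,Y\rangle^2$ with symmetric $\Xi_i$, and let $\Omega=\sum_i\Xi_i^2$. Then $\operatorname{tr}\Omega=\pi_j$. The number $v^\intercal\Omega v$ is the trace of $\mathcal P$ against the positive semidefinite form $Y\mapsto|Yv|^2$, so it is monotone in $\mathcal P$. Since $\mathcal P\preceq(2/\nu)\mathcal A\mathcal A^*$ and $\|Y\|_*\le R+K$, Lemma 1 gives

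$$\|\mathcal P\|\le\frac{2K}\nu,\qquad \Omega\preceq\frac{2r}\nu I,\qquad \pi_j\le\frac{2rK_j}\nu,\qquad Q\le\frac{(R+K)^2}\nu\le\frac R{16}. \tag{10}$$

Our potential is

$$\Psi_j=\nu B(X^\star,X_j)+\tfrac12\|X^\star-X_j\|_{H_{j-1}}^2.$$

It is nonnegative, and $\Psi_1\le\nu d\Lambda$.

**Lemma 2.** *For every realization,*

$$\Psi_{j+1}-\Psi_j\le\xi_j:=\tfrac\gamma2a^2-\langle Y,\Delta\rangle+Q.$$

*Proof.* Let $\mathcal B(X,X')=\nu B(X,X')+\frac12\|X-X'\|_{H_j}^2$, which is a Bregman divergence. First-order optimality in (6) gives

$$\mathcal B(X^\star,X_{j+1})\le\mathcal B(X^\star,X_j)-\mathcal B(X_{j+1},X_j)-\langle Y,W_j(X^\star-X_{j+1})\rangle.$$

The left side is $\Psi_{j+1}$, and $\mathcal B(X^\star,X_j)=\Psi_j+\gamma a^2/2$. Put $G=\mathcal A^*(Y)$ and $E=X_j^{-1/2}(X_{j+1}-X_j)X_j^{-1/2}$. It remains to show that

$$\langle G,E\rangle-\mathcal B(X_{j+1},X_j)\le Q. \tag{11}$$

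The left side of (11) is nonnegative, since $X_j$ is feasible in (6). Also $\|G\|_*\le R+K\le\nu/8$. Hence $x=\|E\|_2$ satisfies

$$x-\log(1+x)\le B(X_{j+1},X_j)\le x/8,$$

which forces $x\le1/2$. It follows that $B(X_{j+1},X_j)\ge\|E\|_F^2/4$. The left side of (11) is therefore at most $\langle G,E\rangle-\frac12\langle E,(\frac\nu2I+\tilde H)E\rangle$, whose maximum over $E$ is $Q$. ∎

Let $D_j$ be the Kullback–Leibler divergence $D(\mathcal N(0,V_j(X^\star))\,\|\,\mathcal N(0,V_j(X_j)))$.

**Lemma 3.** *The following hold conditionally on the earlier windows.*

*(a) If $\operatorname{tr}M\le R/8$, then $\mathbb E\xi_j\le-a^2/2+4\pi_j+2e^{-K}$.*

*(b) If $\operatorname{tr}M>R/8$ and $\gamma=0$, then $\mathbb E\xi_j\le-\operatorname{tr}M/2$.*

*In either case,*

$$\mathbb E\xi_j\le-\frac{D_j}{4\Lambda}+4\pi_j+2e^{-K}. \tag{12}$$

*Proof.* (a) Let $Y^0=\eta\eta^\intercal-I$. Then $\mathbb EY^0=\Delta$, and

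$$\|Y^0-Y\|_*=\Upsilon:=(|\eta|^2-R)_+.$$

Since $|\eta|^2=|g|^2+g^\intercal\Delta g$ and $\operatorname{tr}\Delta\le R/8$,

$$\Upsilon\le\Upsilon_0+(g^\intercal\Delta g-\operatorname{tr}\Delta-3R/8)_+,\qquad \Upsilon_0=(|g|^2-R/2)_+.$$

The bound $\mathbb Ee^{|g|^2/4}\le2^{K/2}$ and the choice $R=4000K$ give $\mathbb E\Upsilon_0^2+R\,\mathbb E\Upsilon_0\le e^{-K}$. Now use $\operatorname{Var}(g^\intercal\Delta g)=2a^2$ and $(x-u)_+\le x^2/(4u)$ for $u>0$. This yields

$$\mathbb E\Upsilon\le\frac{4a^2}{3R}+\frac{e^{-K}}R,\qquad \mathbb E\Upsilon^2\le4a^2+2e^{-K}. \tag{13}$$

As $\|\Delta\|_2\le R/8$,

$$\mathbb E\langle Y,\Delta\rangle\ge a^2-\|\Delta\|_2\,\mathbb E\Upsilon\ge\tfrac56a^2-e^{-K}. \tag{14}$$

Next, Lemma 1 gives $Q\le\langle Y^0,\mathcal PY^0\rangle+2\Upsilon^2/\nu$. By the Gaussian variance formula,

$$\mathbb E\langle Y^0,\mathcal PY^0\rangle=\langle\Delta,\mathcal P\Delta\rangle+2\sum_i\operatorname{tr}(\Xi_iM\Xi_iM)\le\frac{2K}\nu a^2+2\operatorname{tr}(\Omega M^2).$$

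Using $M^2\preceq2I+2\Delta^2$, (10) and (13), we obtain

$$\mathbb EQ\le4\pi_j+\frac{18K}\nu a^2+e^{-K}\le4\pi_j+\frac{a^2}{100}+e^{-K}. \tag{15}$$

Since $\gamma\le1/2$, (14) and (15) prove (a).

(b) Write $m=\operatorname{tr}M$. The variable $\eta^\intercal M\eta=g^\intercal M^2g$ has mean $\operatorname{tr}M^2\ge m^2/K$. Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, it is at least $m^2/(2K)$ with probability at least $1/12$. By Markov's inequality, $|\eta|^2>24m$ has probability at most $1/24$. Hence

$$\mathbb E\big[\min\{1,R/|\eta|^2\}\,\eta^\intercal M\eta\big]\ge\frac1{24}\cdot\frac R{24m}\cdot\frac{m^2}{2K}\ge3m.$$

Therefore $\mathbb E\langle Y,\Delta\rangle\ge3m-\mathbb E|\eta|^2-\operatorname{tr}\Delta\ge m$. By (10), $Q\le m/2$, which proves (b).

Finally, $D_j=\frac12\sum_i(m_i-1-\log m_i)$, where the eigenvalues $m_i$ of $M$ are at least $\alpha/\beta\ge e^{-\Lambda}$. The expression $m_i-1-\log m_i$ is at most $(m_i-1)^2$ when $m_i\ge1/2$, and at most $\Lambda$ otherwise. Thus $D_j\le2\Lambda a^2$. In case (b) we also have $D_j\le(m+K\Lambda)/2\le\Lambda m$. This proves (12). ∎

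### B. Reduction to Independent Windows

**Lemma 4.** *Under Assumption 1 there is an $X^\star\in\mathcal X$ such that the block algorithm with $b\ge\tau$ satisfies*

$$\mathrm{Reg}\le\min\{F_b,\ Ck\tau\ell\,T/b\}+\tilde{\mathbb E}\sum D_j+2. \tag{16}$$

*Here $\tilde{\mathbb E}$ refers to model (4) with $X=X^\star$, and the sum runs over the windows of all three copies.*

*Proof.* The spectral density of $y$ is

$$S(\omega)=(I-Ae^{-i\omega})^{-1}Q_w(I-Ae^{-i\omega})^{-*}+Q_v.$$

Its eigenvalues lie in $[1/(4\kappa^3),2\kappa^3h^2]$. Define $S_\tau$ by replacing $(I-Ae^{-i\omega})^{-1}$ with $\sum_{j<\tau}A^je^{-ij\omega}$. Then

$$\|S-S_\tau\|_2\le2\kappa^3h^2\sigma^\tau,\qquad \alpha\tau I\preceq S_\tau\preceq2\kappa^3h^2I. \tag{17}$$

The matrix Fejér–Riesz theorem [21] states that a positive semidefinite $n\times n$ trigonometric polynomial of degree less than $\tau$ equals $\Phi(\omega)\Phi(\omega)^*$ for some $\Phi(\omega)=\sum_{j<\tau}\Phi_je^{-ij\omega}$ with $n\times n$ coefficients. Apply it to $S_\tau-\alpha\tau I$. Stack the coefficients into a $d\times n$ matrix $\boldsymbol\Phi$ and set

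$$X^\star=\operatorname{Re}(\boldsymbol\Phi\boldsymbol\Phi^*)+\alpha I.$$

The Fourier coefficients of $S_\tau$ are real, so model (4) with $X^\star$ has spectral density $S_\tau$. By Parseval's identity, $\|\boldsymbol\Phi\|_F^2\le2n\kappa^3h^2$. Hence $X^\star\in\mathcal X$.

Let $f,\tilde f,\hat f$ be the joint densities of the whole record $z$ under the true system, this model and the predictor. The rows of each $P_t$ are orthonormal, so the spectral bounds above also hold for the covariances of $z$. Each block factor of $\hat f$ is a ratio of Gaussian densities with covariance eigenvalues in $[\alpha\tau,\beta\tau]$. Consequently,

$$|\log f|+|\log\tilde f|+|\log\hat f|\le e^{C\ell}\log(2\tau)\,(1+|z|^2),\qquad D(f\|\tilde f)\le e^{C\ell}\sigma^\tau, \tag{18}$$

where $C$ does not depend on $C_1$.

Put $\varphi=\log(\tilde f/\hat f)$. The regrets under the two laws differ by $D(f\|\tilde f)+\int\varphi\,(f-\tilde f)$, and

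$$\Big|\int\varphi\,(f-\tilde f)\Big|^2\le\int\varphi^2(f+\tilde f)\cdot\int|f-\tilde f|.$$

Since $\sigma^\tau\le e^{-C_1\ell}$, (18) and Pinsker's inequality make the difference at most one for large $C_1$. The quantity $F_b$ is a signed sum of at most $2T+1$ Gaussian entropies. By (17), it also changes by at most one.

Now work under $\tilde f$. The windows of one copy involve disjoint sets of the $u_s$, so they are independent. Let $Z_m$ denote the samples in block $m$. The regret equals

$$\sum_mI(Z_m;Z_1,\dots,Z_{m-2}\mid Z_{m-1})+\sum_m\tilde{\mathbb E}\log\frac{\tilde f(Z_m\mid Z_{m-1})}{\hat f(Z_m\mid Z_1,\dots,Z_{m-1})}.$$

The matrix used for block $m$ is independent of $(Z_{m-1},Z_m)$. By the chain rule for divergence, the second sum is at most $\tilde{\mathbb E}\sum D_j$.

The first sum is at most the value of $F_b$ under $\tilde f$, because a window contains the last $b$ steps before each time in its block. Its $m$th term is also at most $I(Z_m;Z_1,\dots,Z_{m-1})$. Conditioning on earlier blocks changes the covariance of $Z_m$ by a matrix of rank at most $k\tau$. Both covariances have eigenvalues in $[1/(8\kappa^3),2\kappa^3h^2]$. This mutual information is therefore at most $\frac12k\tau\log(16\kappa^6h^2)$. At most $T/b$ of these terms are nonzero, which proves (16). ∎

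### C. Proofs of Theorem 1 and Corollary 1

If $T<n\tau^2$, the predictor treats samples as independent $\mathcal N(0,\beta\tau)$ variables. This covariance dominates the true one, so the regret is at most $C\ell$ per sample. The total is at most $Ck\ell T\le Ck\ell\tau\sqrt{nT}$.

Otherwise $b\ge\tau$. For each copy, $\sum_jK_j\le kT$, and there are at most $T\le e^K$ windows. Summing Lemma 2 and (12), and using (10), gives

$$\tilde{\mathbb E}\sum_jD_j\le4\Lambda\Big(\nu d\Lambda+\frac{8k^2\tau T}\nu+2\Big).$$

Substitute $\nu=2C_0\Lambda kb$ and $d=n\tau$. Lemma 4 gives

$$\mathrm{Reg}\le Ck\tau\big(\ell^3nb+\ell T/b\big)\le Ch\ell^4k\sqrt{nT}.$$

This proves Theorem 1.

In model (ii), a Chernoff bound shows that some time step has more than $k=\lceil C\ell\bar k\rceil$ samples with probability at most $Te^{-k}$. The algorithm remains defined on that event, and (18) bounds its conditional regret by a fixed power of $e^\ell$. For large $C$ the event contributes at most one. Conditioning on the pattern therefore gives $\mathrm{Reg}\le Ch\ell^5\bar k\sqrt{nT}$.

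Now consider any predictor that assigns a density to each $y_{t,i}$ using only the preceding samples. Let $\hat\mu_{t,i}$ be its median, which for our filters is the mean. Apply Pinsker's inequality to the event $\{y_{t,i}\le\hat\mu_{t,i}\}$. Since $\Pr(0\le\mathcal N(0,1)\le x)\ge0.34\min\{1,x\}$, the conditional divergence at $(t,i)$ is at least

$$\tfrac15\min\{1,(\hat\mu_{t,i}-\mu_{t,i})^2/s_{t,i}\}.$$

This divergence enters (2) multiplied by $p_{t,i}$, which is independent of it. Hence

$$\mathcal E\le5\,\mathrm{Reg}/(\bar kT), \tag{19}$$

and Corollary 1 follows. ∎

### D. Proof of Theorem 2

We again consider one copy under $\tilde f$. In unwhitened coordinates, the term $\frac\nu2I$ in the definition of $\mathcal P$ dominates $\beta^{-2}I$. Thus

$$\gamma\pi_j\le\operatorname{tr}\big[(\beta^{-2}I+H_j)^{-1}(H_j-H_{j-1})\big]\le\log\frac{\det(\beta^{-2}I+H_j)}{\det(\beta^{-2}I+H_{j-1})}.$$

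Lemma 1 gives $\|H_j\|\le nT/\alpha^2$. Therefore, for every realization,

$$\sum_j\pi_j\le4d^2\Lambda. \tag{20}$$

We next show that case (a) of Lemma 3 applies throughout, with high probability. Let $\bar m=16d\Lambda$, so that $K=3b\bar m$. Let $J$ be the first index with $\operatorname{tr}(X_j^{-1}X^\star)>\bar m$.

For $j<J$, the bound $\mathcal A^*(I)=\sum_sU_s^\intercal U_s\preceq3bI$ gives $\operatorname{tr}M\le K$. Also $\|M\|_2,\|\Delta\|_2\le\bar m$ and $a^2\le2K\bar m$. It follows that $|\xi_j|\le CK\bar m$. Furthermore,

$$\mathbb E\langle Y^0,\Delta\rangle^2\le a^4+2\bar m^2a^2,\qquad |\langle Y-Y^0,\Delta\rangle|\le\bar m\Upsilon,\qquad Q^2\le RQ.$$

With (13) and (15), these give

$$\mathbb E\xi_j^2\le CK\bar m\,(a^2+\pi_j+e^{-K}).$$

Take $\lambda=1/(C_2K\bar m)$, where $C_2$ is a large constant independent of $C_0$. Lemma 3(a) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ imply

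$$\mathbb Ee^{\lambda\xi_j}\le\exp\big(5\lambda(\pi_j+e^{-K})\big).$$

So $\exp\big(\lambda\sum_{i<\min\{j,J\}}(\xi_i-5\pi_i-5e^{-K})\big)$ is a nonnegative supermartingale. Apply its maximal inequality, Lemma 2 and (20). With probability at least $1-e^{-\Lambda}$, all $j\le J$ satisfy

$$\Psi_j\le\nu d\Lambda+20d^2\Lambda+5+C_2K\bar m\Lambda\le\nu\bar m/4,$$

provided $C_0\ge8C_2$. On the other hand, $x-1-\log x\ge x/2-1$, so a finite $J$ would give $\Psi_J\ge\nu(\bar m/2-d)>\nu\bar m/4$. Hence $\Pr(J<\infty)\le e^{-\Lambda}$.

We always have $\sum_jD_j\le nT\beta/\alpha\le e^\Lambda$, so the windows from $J$ onward contribute at most one in expectation. Summing (12) over $j<J$ gives

$$\tilde{\mathbb E}\sum_jD_j\le4\Lambda(\nu d\Lambda+16d^2\Lambda+2)+1\le Cbd^2\Lambda^4.$$

Lemma 4 completes the proof. ∎

### E. Proof of Theorem 3

**Upper bounds.** Keeping $X=\beta I$ gives $\mathrm{Reg}\le C\ell\rho nT$, and Corollary 1 gives the term $\sqrt{n/T}$.

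For the last term, take an $e^{-C\ell}$-net of $\mathcal X$ with at most $\exp(C'd^2\ell)$ points. By (17), the model at the point nearest $X^\star$ has divergence at most one from the true record, for every pattern. The uniform mixture of these models therefore has regret at most $C'd^2\ell+1\le Cn^2h^2\ell^3$. Inequality (19) transfers each bound to $\mathcal E$.

**A family of systems.** Let $m=\lfloor n/2\rfloor$ and $1\le q\le m$. Divide the first $m$ sensors into $q$ groups, each of size at least $n/(6q)$. Let $\phi_t\overset{\rm iid}{\sim}\mathcal N(0,I_q)$, let $Q_v=I$, and set

$$x_{t,j}=\phi_{t,l}\quad(j\text{ in group }l),\qquad x_{t+1,i}=\theta_i^\intercal\phi_t\quad(i>m).$$

The entries $\theta_{il}$ are independent and uniform on $\{\pm\delta\}$, where

$$\delta^2=\min\Big\{\frac1q,\frac1{20\rho T\chi}\Big\},\qquad \chi=\min\Big\{1,\frac{\rho n}q\Big\}.$$

This is a system (1) in which $A$ applies $\theta$ to one representative of each group. We have $A^2=0$, $\|A\|_2\le\sqrt n$ and $\|Q_w\|_2\le n$, so Assumption 1 holds.

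Call the readings driven by $\phi_t$ *frame $t$*. Given $\theta$, the frames are independent. Fix $i>m$, and reveal to the estimator the sampling pattern and all rows of $\theta$ other than $\theta_i$.

**The row $\theta_i$ remains uncertain.** Consider a frame in which sensor $i$ is sampled. Given the other samples of the frame, $\phi_t\sim\mathcal N(\tilde\phi,I-\Theta)$. Here $\Theta$ is the covariance of $\tilde\phi$ given the pattern, and it does not depend on $\theta_i$. We have $0\preceq\Theta\preceq I$, and its rank is at most the number of those samples. Averaging over the pattern gives $\mathbb E\operatorname{tr}\Theta\le q\chi$.

The reading of sensor $i$ has conditional mean $\theta_i^\intercal\tilde\phi$ and variance $1+q\delta^2-\theta_i^\intercal\Theta\theta_i\in[1,2]$. Flipping the sign of $\theta_{il}$ changes the mean by $2\delta|\tilde\phi_l|$, whose mean square is $4\delta^2\Theta_{ll}$. It changes the variance by $4\delta|\sum_{l'\ne l}\Theta_{ll'}\theta_{il'}|$, whose mean square over the signs is at most $16\delta^2\Theta_{ll}$.

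For Gaussians with variances in $[1,2]$, the divergence is at most half the sum of these two squared changes. Sum over the frames and average over $l$, the signs and the pattern. The divergence of the whole record under one flip is then at most $10\rho T\delta^2\chi\le1/2$ on average.

By Pinsker's and Jensen's inequalities, any guess of the signs has average error probability at least $1/4$. Hence every estimator satisfies

$$\mathbb E|\hat\theta_i-\theta_i|^2\ge q\delta^2/4. \tag{21}$$

**This uncertainty causes filtering error.** Fix $1\le t<T$. The Kalman estimate at $(t+1,i)$ is $\mu=\theta_i^\intercal\hat\phi$, where $\hat\phi$ is the conditional mean of $\phi_t$ given the preceding samples of frame $t$. The corresponding variance lies in $[1,2]$.

Each group is sampled at time $t$ with probability at least $c\chi$. One sample from a group explains half the variance of its factor, and further samples only increase the covariance of a conditional mean. So, for every value of the other rows,

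$$\mathbb E[\hat\phi\hat\phi^\intercal]\succeq c\chi I.$$

Draw $\theta_i'$ independently from the posterior of $\theta_i$ given the revealed information and the samples preceding $(t+1,i)$. Put $\mu'=\theta_i'^\intercal\hat\phi$. By (21), $\mathbb E|\theta_i-\theta_i'|^2\ge q\delta^2/2$.

This posterior depends only on frames before $t$. Given the other rows, the pair $(\theta_i,\theta_i')$ is therefore independent of $\hat\phi$ and of the pattern in frame $t$. Given all the rows and the pattern, $\mu-\mu'$ is a centered Gaussian with variance at most $4$. Consequently,

$$\mathbb E\min\{1,(\mu-\mu')^2\}\ge c\,\mathbb E(\mu-\mu')^2\ge c'\chi q\delta^2. \tag{22}$$

The two posterior draws are exchangeable given the estimator's data. By the triangle inequality, the expected loss at $(t+1,i)$ in (3) is at least a constant times (22).

The same holds for regret. The two conditional Gaussian laws have total variation distance at least $c\min\{1,|\mu-\mu'|\}$. By Pinsker's inequality, their divergences from any predicted density sum to at least the square of this distance. The reading is sampled with probability $\rho$, independently of $\mu-\mu'$.

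There are at least $nT/4$ such pairs $(t+1,i)$. Both $\mathcal E$ and $\mathrm{Reg}/(\rho nT)$ thus have prior average at least

$$c\chi q\delta^2\ge c'\min\Big\{1,\frac{\rho n}q,\frac q{\rho T}\Big\}.$$

Take $q=\min\{m,\lceil\rho\sqrt{nT}\rceil\}$. Since $\rho n\ge1$, the right side is at least $c\psi$. This proves (7).

Finally, take $q=m$, so that $\chi\le3\rho$. The matrix $\theta$ is a submatrix of $A$. Sum (21) over $i>m$ and use $\|\cdot\|_2^2\ge\|\cdot\|_F^2/n$ to obtain (8). ∎

## V. Examples

### A. A Large, Sparsely Polled Network

Suppose that $\sigma\ge1/2$ is fixed, $\kappa\ge2n$ is polynomial in $n$, and ten sensors report per step on average, so $\rho=10/n$. By (8), identification to a small constant accuracy needs order $n^3$ steps in the worst case. By Corollary 1, a small constant excess filtering error needs only $n\operatorname{polylog}n$ steps.

The filtering task is not trivial at this sampling rate. By (7), every procedure has constant worst-case excess error when $T\le n$.

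### B. A Nearly Deterministic Coordinate

Let $Q_v=0$, $Q_w=\operatorname{diag}(1,1/\kappa)$ and

$$x_{t+1,1}=w_{t,1},\qquad x_{t+1,2}=\tfrac12x_{t,1}+w_{t,2}.$$

When $x_{t,1}$ is sampled, the Kalman filter predicts $x_{t+1,2}$ with variance $1/\kappa$. For the dense estimator of [1], the leading term of $\hat A_{21}-\frac12$ is the average of the independent centered variables

$$\frac{p_{t,1}p_{t+1,2}}{\rho^2}\,x_{t,1}x_{t+1,2}-\frac{p_{t,1}}{2\rho}\,x_{t,1}^2.$$

Their variance is at least $3(1-\rho)/(4\rho^2)$. For $\rho<1$, the asymptotic squared error of this coefficient, relative to the Kalman variance, therefore grows linearly in $\kappa$.

Here $F_b=0$ for all $b\ge1$. Theorem 2 and (19) give $\mathcal E\le\operatorname{polylog}(\kappa T)/(\rho T)$ for the second-order filter with $b=\tau$.

## VI. Conclusion

For stable Gaussian VAR processes with nondegenerate noise and $\rho\ge1/n$, the minimax excess error (3) is $\min\{1,\sqrt{n/T},n/(\rho T)\}$, up to logarithms and powers of the stability margin. When $T\le n/\rho^2$, this rate does not involve the sampling probability and is attained in polynomial time.

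Two questions remain open. We have not determined the optimal dependence on $1-\sigma$. For $T>n/\rho^2$, our efficient algorithm is rate-optimal only when the Kalman filter has short memory, although the minimax rate itself needs no such condition.

## References

[1] M. Rao, A. Kipnis, T. Javidi, Y. C. Eldar, and A. Goldsmith, "System identification from partial samples: Non-asymptotic analysis," in *Proc. IEEE CDC*, 2016.

[2] M. Rao, T. Javidi, Y. C. Eldar, and A. Goldsmith, "Fundamental estimation limits in autoregressive processes with compressive measurements," in *Proc. IEEE ISIT*, 2017.

[3] P.-L. Loh and M. J. Wainwright, "High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity," *Ann. Statist.*, vol. 40, 2012.

[4] A. Jalali and R. Willett, "Missing data in sparse transition matrix estimation for sub-Gaussian vector autoregressive processes," arXiv:1802.09511.

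[5] G. Dalle and Y. De Castro, "Minimax estimation of partially-observed vector autoregressions," arXiv:2106.09327.

[6] A. K. Ruwanpathirana, H. Tyagi, and S. G. W. Wang, "Learning structured linear dynamical systems from missing observations," arXiv:2610.11869.

[7] B. Sinopoli, L. Schenato, M. Franceschetti, K. Poolla, M. I. Jordan, and S. S. Sastry, "Kalman filtering with intermittent observations," *IEEE Trans. Automat. Control*, vol. 49, 2004.

[8] X. Liu and A. Goldsmith, "Kalman filtering with partial observation losses," in *Proc. IEEE CDC*, 2004.

[9] R. H. Shumway and D. S. Stoffer, "An approach to time series smoothing and forecasting using the EM algorithm," *J. Time Series Anal.*, vol. 3, 1982.

[10] S. Balakrishnan, M. J. Wainwright, and B. Yu, "Statistical guarantees for the EM algorithm: From population to sample-based analysis," arXiv:1408.2156.

[11] A. Tsiamis and G. J. Pappas, "Online learning of the Kalman filter with logarithmic regret," arXiv:2002.05141.

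[12] U. Ghai, H. Lee, K. Singh, C. Zhang, and Y. Zhang, "No-regret prediction in marginally stable systems," arXiv:2002.02064.

[13] L. Ye, A. Zhang, M. Chi, B. Du, and J. Hu, "Online learning of Kalman filtering: From output to state estimation," arXiv:2603.27159.

[14] O. Anava, E. Hazan, and A. Zeevi, "Online time series prediction with missing data," in *Proc. ICML*, 2015.

[15] E. Hazan, S. Kale, and S. Shalev-Shwartz, "Near-optimal algorithms for online matrix prediction," in *Proc. COLT*, 2012.

[16] P. Christiano, "Online local learning via semidefinite programming," arXiv:1403.5287.

[17] J. V. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon, "Information-theoretic metric learning," in *Proc. ICML*, 2007.

[18] T. W. Anderson, "Asymptotically efficient estimation of covariance matrices with linear structure," *Ann. Statist.*, vol. 1, 1973.

[19] H. Luo, C.-Y. Wei, and K. Zheng, "Efficient online portfolio with logarithmic regret," in *Proc. NeurIPS*, 2018.

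[20] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, vol. 27, 1999.

[21] M. A. Dritschel and J. Rovnyak, "The operator Fejér–Riesz theorem," in *A Glimpse at Hilbert Space Operators*, Birkhäuser, 2010.
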